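# ELECTRE TRI-nB, pseudo-disjunctive: with many attributes on a fixed non-binary scale, the idealized model misses almost all monotone partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouyssou, Marchant and Pirlot study the pseudo-disjunctive version of ELECTRE TRI-nB through an idealization, Model $F$. It allows thresholds, vetoes, arbitrary winning coalitions and any number of limiting profiles chosen among the alternatives. They show that it represents every monotone partition into two categories when the attributes are binary. We prove that this does not extend to longer scales, even for a positive proportion of the partitions. With $n$ attributes having a fixed number $m\ge3$ of levels, the proportion of monotone partitions representable in Model $F$ tends to $0$ as $n\to\infty$. The proof combines a new counting argument with Ashkenazi's recent enumeration of antichains. Two small examples also show that vetoes strictly enlarge Model $F$, and that Model $F$ is not equivalent to the method it idealizes.

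## 1 Introduction

ELECTRE TRI-nB (Fernández et al., 2017) assigns an alternative to a category by comparing it with several limiting profiles. The comparisons can be exploited by a pseudo-conjunctive rule (ETRI-nB-pc) or by a pseudo-disjunctive rule (ETRI-nB-pd). Bouyssou et al. (2023) proved that the first rule and its idealization, Model $E$, produce exactly the linear partitions, that is, those that are monotone for some ordering of the scales. The second rule is less well understood, as Bouyssou and Marchant (2015) had already observed for a single profile.

Bouyssou et al. (2025), henceforth BMP25, introduced an idealization $F$ of ETRI-nB-pd. They proved that $F\equiv E$ on binary attributes. They also characterized a very special case of $F$, with unanimity and no thresholds, by means of maximal antichains. Their tables suggest that the proportion of antichains that are maximal tends to $0$. For binary attributes this follows from Ilinca and Kahn (2013). Such counts leave open whether thresholds, vetoes and coalitions can make up for the loss, as coalitions do in the binary case. We know of no earlier asymptotic upper bound on the proportion of partitions representable in the full model.

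Our main result is that they cannot. For each fixed number $m\ge3$ of levels, Model $F$ represents a vanishing proportion of the monotone partitions as the number of attributes grows (Theorem 2). We deduce this from an upper bound on the number of ways in which the model can split a middle layer while keeping the whole boundary between the categories near that layer (Theorem 1). The deduction uses the asymptotic number of antichains, found by Jenssen et al. (2026) for $m=3$ and by Ashkenazi (2026) for all fixed $m\ge 3$.

We also settle two comparisons left open in BMP25. Model $F$ is strictly larger than its veto-free version $F^c$, and it is not equivalent to ETRI-nB-pd. Along the way we find that the example given for $F\ne E$ in the October 2024 version of BMP25 does have a representation in $F$, and we replace it.

## 2 Framework and notation

The set of alternatives is $X=X_1\times\dots\times X_n$, where each $X_i$ is an integer interval starting at $0$. We put $N=\{1,\dots,n\}$. We write $\ge$ for the coordinatewise order, $x\vee y$ for the coordinatewise maximum, and $e_i$ for the $i$th unit vector. The *rank* of $x$ is $|x|=\sum_i x_i$, and the distance between $x$ and $y$ is $\sum_i|x_i-y_i|$.

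A partition $\langle\mathcal A,\mathcal U\rangle$ of $X$ is *monotone* if $y\ge x\in\mathcal A$ implies $y\in\mathcal A$. It is determined by the antichain $\mathcal A_*$ of minimal elements of $\mathcal A$, and also by the antichain $\mathcal U^*$ of maximal elements of $\mathcal U$. A monotone partition is *reduced* if, for any two distinct levels of any attribute, replacing one by the other changes the category of some alternative.

**Definition 1 (BMP25).** A representation in Model $F$ consists of the following data.

- For each $i$, there are a semiorder $S_i$ on $X_i$, with asymmetric part $P_i$, and a strict semiorder $V_i\subseteq P_i$. Both are compatible with a common weak order $W_i$.
- There is a family $\mathcal F\subseteq2^N$ closed under taking supersets. We put $xSy$ iff $\{i:x_iS_iy_i\}\in\mathcal F$ and no $i$ satisfies $y_iV_ix_i$. The asymmetric part of $S$ is $P$.
- There is a set of profiles $\mathcal P\subseteq X$ such that $pPq$ holds for no $p,q\in\mathcal P$.

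These data must satisfy
$$x\in\mathcal U\iff [\,pPx\text{ for some }p\in\mathcal P\,]\text{ and }[\,xPq\text{ for no }q\in\mathcal P\,].\tag{1}$$
Model $F^c$ is the case in which all $V_i$ are empty.

When $xPy$, we say that $x$ *beats* $y$. Improving a coordinate in the sense of $W_i$ never moves an alternative from $\mathcal A$ to $\mathcal U$. For a reduced partition, $W_i$ must therefore be the natural order. *From now on, all representations are representations of reduced partitions.* Thus $aP_ib$ implies $a>b$, and $a'\ge aP_ib\ge b'$ implies $a'P_ib'$. The same holds for $V_i$. Moreover $N\in\mathcal F$, since $\mathcal U\neq\varnothing$.

Let $\mathcal G=\{J\subseteq N:N\setminus J\notin\mathcal F\}$ be the family of blocking coalitions. It is closed under taking supersets. The relation $xSy$ fails iff $\{i:y_iP_ix_i\}\in\mathcal G$ or $y_iV_ix_i$ for some $i$.

A *deficit* is a family $\delta=(a_i,b_i)_{i\in J}$ of pairs of levels with $a_i<b_i$. Its *support* is $J$ and its *length* is $\sum_{i\in J}(b_i-a_i)$. It *avoids* a set of attributes if $J$ is disjoint from that set. If $x_i=b_i$ for all $i\in J$, then $x-\delta$ is obtained by lowering these coordinates to the $a_i$. Otherwise $x-\delta$ is undefined. We define $x+\delta$ symmetrically.

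Let $\Delta(x,y)$ be the deficit formed by the pairs $(x_i,y_i)$ with $x_i<y_i$. Note that $\Delta(x,y)=\Delta(x,x\vee y)$. Whether $xSy$ holds depends only on $\Delta(x,y)$. We call this deficit *tolerable* if $xSy$, and *decisive* otherwise. The empty deficit is tolerable. A tolerable deficit remains tolerable when it is *shrunk*, by deleting pairs or narrowing their intervals.

**Lemma 1.** *In any representation:*

1. *$x'\ge xPy\ge y'$ implies $x'Py'$;*
2. *every profile, and every alternative that beats a profile, is in $\mathcal A$;*
3. *if $p\in\mathcal P$, $pPx$ and $x\le p$, then $x\in\mathcal U$.*

*Proof.* Part 1 follows by shrinking deficits, and part 2 from (1). In part 3, $xPq$ with $q\in\mathcal P$ would give $pPq$ by part 1. ∎

## 3 Antichains in products of chains: what we need

In this section and in Section 5, $X=\{0,\dots,m-1\}^n$, where $m\ge3$ is fixed and $n\to\infty$. As in BMP25, $D_E(m,n)$ is the number of antichains of $X$. It counts the monotone partitions, including the two trivial ones.

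Let $L_j$ be the set of points of rank $j$. A *middle rank* is an integer $r$ with $|r-(m-1)n/2|\le1/2$. The number $\ell=|L_r|$ is the largest size of a layer, so $\ell\ge m^n/(mn)$. We use two standard facts.

**(A)** For fixed $d$ and $j$, the number of points of $L_{r+j}$ with $d$ prescribed coordinates is $(1+o(1))m^{-d}\ell$. This follows from the local central limit theorem.

**(B)** We have $\ell\le\log_2D_E(m,n)\le(1+o(1))\ell$ (see Falgas-Ravry et al., 2023, Theorem 1.1).

Theorem 2 needs a finer result. Let $r=\lfloor(m-1)n/2\rfloor$. For $Y\subseteq L_{r\pm1}$, let $\partial Y$ be the set of points of $L_r$ comparable to a point of $Y$. Put
$$\Xi(z)=\sum z^{|Y|+|Y'|}\,2^{-|\partial Y|-|\partial Y'|},$$
where the sum is over $Y\subseteq L_{r-1}$ and $Y'\subseteq L_{r+1}$ with $\partial Y\cap\partial Y'=\varnothing$. Let $\tau_j$ be the coefficient of $z^j$ in $\ln\Xi(z)$, and let $j_0$ be the least integer with $2^{j_0}>2m^2$. Ashkenazi (2026, Theorem 1.1) proves that
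$$D_E(m,n)=(1+o(1))\,\mu\,2^\ell\exp\Big(\sum_{1\le j<j_0}\tau_j\Big),\tag{2}$$
where $\mu\in\{1,2\}$ is the number of middle ranks.

Call an antichain *flat at $r$* if it lies in $L_{r-1}\cup L_r\cup L_{r+1}$ and has at most $\ell/n$ points outside $L_r$. The next lemma is a routine consequence of (2). For $m=3$ it also follows from Jenssen et al. (2026, Theorems 1.3 and 1.5).

**Lemma 2.** *All but a proportion $o(1)$ of the antichains of $X$ are flat at some middle rank.*

*Proof.* Take $r$ as in the definition of $\Xi$. The polynomial $2^\ell\Xi(z)$ enumerates the antichains of $L_{r-1}\cup L_r\cup L_{r+1}$ by their number of points outside $L_r$.

Link two points of $L_{r-1}$, or two points of $L_{r+1}$, if they have a common neighbour in $L_r$. A *polymer* is a connected set $\gamma$, and its weight is $\omega(\gamma)=z^{|\gamma|}2^{-|\partial\gamma|}$. Two polymers are compatible if $\partial\gamma\cap\partial\gamma'=\varnothing$. Then $\Xi$ is the sum, over all compatible families, of the products of the weights. Let $\Xi_0$ be the same sum restricted to polymers of size less than $j_0$. The series $\ln\Xi$ and $\ln\Xi_0$ agree in degrees below $j_0$.

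A point of $L_{r\pm1}$ has at least $n/2$ neighbours in $L_r$, and two points of the same layer share at most one. Hence, for $|z|\le\rho:=2^{n/2}/n^3$, a polymer of size $j<j_0$ has weight $O(n^{-3j})$. Each such polymer is incompatible with $O(n^{2j'})$ polymers of size $j'<j_0$. For large $n$ we therefore have
$$e\sum_{\gamma'\text{ incompatible with }\gamma}|\omega(\gamma')|\le1$$
for every $\gamma$ in the restricted model. By the theorem of Kotecký and Preiss (1986), this condition implies that $\ln\Xi_0$ is analytic on the disc $|z|\le\rho$, with modulus at most $e\sum_\gamma|\omega(\gamma)|\le\ell$.

By Cauchy's estimate, the $j$th coefficient of $\ln\Xi_0$ has modulus at most $\ell\rho^{-j}$. Since $\ell\rho^{-j_0}\to0$, we obtain
$$\Xi_0(1)=(1+o(1))\exp\Big(\sum_{1\le j<j_0}\tau_j\Big),\qquad(\ln\Xi_0)'(1)=O(\ell/\rho).$$
The second quantity is the mean number of points outside $L_r$ among the antichains counted by $2^\ell\Xi_0(1)$. By Markov's inequality, almost all of these are flat at $r$. If $\mu=1$, we conclude by (2).

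If $\mu=2$, reversing all scales gives equally many antichains flat at $r+1$. An antichain flat at both ranks has at most $2\ell/n$ points, all in two layers. There are $2^{o(\ell)}$ of these, and we conclude by (2) again. ∎

## 4 Two examples

The first example is the partition proposed in BMP25 as a witness for $F\ne E$. It actually separates $F^c$ from $F$.

**Proposition 1.** *Let $X=\{0,1,2\}^3\times\{0,1\}$ and $\mathcal A_*=\{1111,2220\}$. This partition has a representation in $F$ but none in $F^c$. Hence $F^c\subsetneq F$.*

*Proof.* Let every $S_i$ be $\ge$. Take $V_i=\{(2,0)\}$ for $i\le3$, $V_4=\varnothing$ and $\mathcal P=\{2221\}$. Let $\mathcal F$ consist of the sets that contain $\{4\}$ or $\{1,2,3\}$. An alternative $x$ is assigned to $\mathcal A$ iff $xS\,2221$. This means that $x_1,x_2,x_3\ge1$ and that either $x_4=1$ or $x_1=x_2=x_3=2$, as required.

The partition is reduced. Suppose that it has a representation without vetoes. Some profile beats $2201\in\mathcal U$, so $\{3\}\in\mathcal G$. Likewise $\{1\},\{2\}\in\mathcal G$. Attribute 4 can then be influential only if $\{4\}\in\mathcal G$ and $1P_40$.

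We claim that $2P_31$. Suppose not, and let the profile $p$ beat $2210$. Then $p_4=1$, and $p_3\ge1$ because $p\in\mathcal A$. So $p$ also beats $2220$. As $2220\in\mathcal A$, it must beat some profile $q$. This forces $q_4=0$, hence $q=2220$, which is absurd. By symmetry, $2P_21$ as well.

Now let the profile $p$ beat $0221$. Then $p_2=p_3=2$ and $p_4=1$, and $p_1\ge1$ because $p\in\mathcal A$. So $p\ge1111$ and $p$ beats $1111$. Lemma 1 gives $1111\in\mathcal U$, a contradiction. ∎

ETRI-nB-pd itself applies rule (1) to the outranking relation of ELECTRE III (see Bouyssou et al., 2023, Section 2.1). We only need a special case. With zero indifference thresholds, preference thresholds $t_i$ and no discordance, this relation is
$$xSy\iff\sum_i w_i\min\Big\{1,\max\Big\{0,1-\frac{y_i-x_i}{t_i}\Big\}\Big\}\ge\lambda,$$
where the weights $w_i$ sum to $1$ and $\lambda\ge1/2$.

**Proposition 2.** *Let $X=\{0,1,2\}^5\times\{0,1\}$ and*
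$$\mathcal A=\{x:x_6=1\text{ and }x_1+\dots+x_5\ge8\}.$$
*This partition is produced by ETRI-nB-pd with one profile, but has no representation in $F$. Hence ETRI-nB-pd $\not\equiv F$, and $F\subsetneq E$.*

*Proof.* Put $\top=222221$. Take $\mathcal P=\{\top\}$, $\lambda=11/13$, $(t_i,w_i)=(2,2/13)$ for $i\le5$, and $(t_6,w_6)=(1,3/13)$. Then $x$ is assigned to $\mathcal A$ iff $x_1+\dots+x_5+3x_6\ge11$, as required.

The partition is reduced. Suppose that it has a representation in $F$. No $x\in\mathcal U$ satisfies $xS\top$. Let the profile $p$ beat $222220$. Since $p\in\mathcal A$, we have $p_6=1$, and $Z=\{i\le5:p_i<2\}$ has at most two elements. We may assume $Z\subseteq\{4,5\}$. As $\Delta(p,\top)=\Delta(p,222220)$, we have $pS\top$. Every profile $q$ thus satisfies $pSq$, and hence $qSp$.

We claim that $xS\top$ for every $x\in\mathcal A$ with $x_4=x_5=2$. Otherwise $p$ beats $x$, because $\Delta(x,p)=\Delta(x,\top)$. So $x$ beats some profile $q$.

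- Since $xSq$ holds and $xS\top$ fails, there is $i\le3$ with $x_i<2$ and $q_i<2$.
- Since $qSp$ holds and $qS\top$ fails, there is $j\in Z$ with $q_j<2$.

As $q\in\mathcal A$, we get $q_i=q_j=1$, and the other coordinates of $q$ are maximal. Thus $\Delta(q,x)$ consists of the pair $(1,2)$ on attribute $j$. It is obtained by shrinking $\Delta(p,\top)$, so $qSx$. This contradiction proves the claim.

The claim gives $022221\,S\top$, so $V_1=\varnothing$. Likewise $V_2=V_3=\varnothing$. It also gives $112221\,S\top$, whereas $012221\,S\top$ fails. Hence $2P_11$ is false. Likewise $2P_21$ and $2P_31$ are false. But then $111221\,S\top$, although $111221\in\mathcal U$. ∎

## 5 Counting the partitions of Model $F$

We return to $X=\{0,\dots,m-1\}^n$ and fix a middle rank $r$. A reduced partition is *central* if
$$|x|\le r-3\Rightarrow x\in\mathcal U\qquad\text{and}\qquad|x|\ge r+3\Rightarrow x\in\mathcal A.$$
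Its *trace* is $\mathcal U\cap L_r$. Monotonicity and these two implications place no restriction on $\mathcal U\cap L_r$, which has $2^\ell$ possible values. Model $F$ does restrict it.

**Theorem 1.** *For each $m\ge3$ there is $\varepsilon>0$ such that, for all large $n$, the central partitions representable in $F$ have at most $2^{(1-\varepsilon)\ell}$ distinct traces.*

**Theorem 2.** *Let $D_{\mathrm{pd}}(m,n)$ be the number of monotone partitions of $\{0,\dots,m-1\}^n$ representable in $F$. For each fixed $m\ge3$,*
$$\lim_{n\to\infty}\frac{D_{\mathrm{pd}}(m,n)}{D_E(m,n)}=0.$$

We first show that a representation of a central partition has many short decisive deficits. We then show that a relation with this property produces few traces, whatever the profiles are.

### 5.1 Short decisive deficits

Let $N_V=\{i:V_i\ne\varnothing\}$. For each $i\in N_V$, the single pair $(0,m-1)$ on attribute $i$ is decisive. It remains to treat the case in which $N_V$ is small.

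**Lemma 3.** *For all $m\ge3$ and $v$ there is $c$ with the following property. For large $n$, every representation of a central partition with $|N_V|\le v$ has at least $n/c$ decisive deficits of length at most $c$ with pairwise disjoint supports.*

*Proof.* We first observe that
$$J\subseteq N\setminus N_V\ \text{ and }\ |J|\ge n/2+3\quad\Longrightarrow\quad J\in\mathcal G.\tag{3}$$
Indeed, the point $x$ equal to $0$ on $J$ and to $m-1$ elsewhere has rank at most $r-3$. Some profile $p$ therefore beats it. No veto is involved, so the subset $\{i:p_iP_ix_i\}$ of $J$ is in $\mathcal G$.

Call a coordinate *extreme* if it equals $0$ or $m-1$, and put $g(d)=m(v+d)+6$.

*Claim.* Fix $d$. Let $u\in\mathcal U^*$ have at most $d$ extreme coordinates. Suppose that a profile $p$ beats $u$, but beats no point of $\mathcal A$ within distance $2g(d)$ of $u$. Then there is a set $H$ of at least $n/3$ attributes such that the deficit $(0,m-1)_{i\in H'}$ is decisive for every $H'\subseteq H$ of size $g(d)$.

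To prove the claim, put
$$J=\{i:p_iP_iu_i\},\qquad K=\{i:u_iP_ip_i\},\qquad O=\{i\notin N_V:0<u_i<m-1\}.$$
For $i\in O$, the point $u+e_i$ is in $\mathcal A$, so $p$ does not beat it. This has three consequences.

- We have $i\notin K$, since raising $u_i$ would otherwise change no comparison with $p$. Hence $|K|\le v+d$.
- If $i\in J$, then $pS(u+e_i)$ still holds. So $(u+e_i)Sp$, and $J\setminus\{i\}\notin\mathcal G$. By (3), $|J\cap O|<n/2+4$.
- If $i\notin J$, the comparison can change only if $(u_i+1)P_ip_i$.

Put $H=O\setminus J$. Then $|H|\ge n/3$ for large $n$. Let $H'\subseteq H$ have size $g(d)$. Define $x$ by $x_i=p_i$ on $K$, $x_i=u_i+1$ on $H'$, and $x_i=u_i$ elsewhere.

Maximality of $u$ gives $|u|\ge r-3$, so $|x|\ge r+3$ and $x\in\mathcal A$. As $x$ is within distance $2g(d)$ of $u$, the profile $p$ does not beat $x$. Yet $\Delta(x,p)=\Delta(u,p)$ is decisive, so $pSx$ must fail. No veto causes this failure, because $x\le u$ on $N_V$. Therefore $H'=\{i:x_iP_ip_i\}\in\mathcal G$. This proves the claim.

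The claim has a mirror image, with the same conclusion. Its hypothesis is that some $a\in\mathcal A_*$ with at most $d$ extreme coordinates beats a profile $q$. The proof is obtained by reversing the scales and the preferences and exchanging $\mathcal A$ and $\mathcal U$; this leaves $\mathcal G$ and (3) unchanged. No hypothesis on nearby points is needed here, since no point of $\mathcal U$ beats $q$.

It remains to show that one of the two versions applies. Since $m\ge3$, there is a point $y\in L_r$ with no extreme coordinate. Move three unit steps down from $y$, and then up to a point $u\in\mathcal U^*$. This point is within distance $8$ of $y$. Let the profile $p$ beat $u$.

If the claim does not apply with $d=8$, then $p$ beats some $x\in\mathcal A$ within distance $2g(8)$ of $u$. Choose $a\in\mathcal A_*$ with $a\le x$. Then $p$ beats $a$, so by (1) $a$ beats some profile. Since $|a|\ge r-2$ and $|u|\le r+2$, the point $a$ is within distance $4g(8)+12$ of $y$. The mirror image therefore applies with $d=4g(8)+12$.

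In both cases $d$ depends only on $m$ and $v$. Choosing $\lfloor |H|/g(d)\rfloor$ disjoint subsets of $H$ of size $g(d)$ proves the lemma. ∎

### 5.2 The traces produced by one outranking relation

**Proposition 3.** *For all $m\ge3$ and $c\ge1$ there are $M=M(c)$ and $\varepsilon>0$ such that the following holds for large $n$. Fix an outranking relation $S$ having $M$ decisive deficits of length at most $c$ with pairwise disjoint supports. As $\mathcal P$ varies, the central partitions represented by $(S,\mathcal P)$ have at most $2^{(1-\varepsilon)\ell}$ traces.*

The idea is to set a bounded number of attributes to their best level. On the resulting face, a typical profile cannot act on one point of $L_r$ without acting on many related points. A random trace seldom allows this. Only a few profiles are then useful on the face, and they cannot carry enough information. Describing a set by a few generators in this way is in the spirit of Kleitman and Winston (1982).

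*Proof.*

**Step 1: choice of a face.** Put $h=2c+5$. Consider the following classes of deficits: the decisive ones of length $j$, for $1\le j\le c$, and the tolerable ones of length $j$, for $1\le j\le h$. There are at most $2h$ classes. The *packing number* of a class is the largest number of its members with pairwise disjoint supports.

Let $1=Q_0<Q_1<\dots<Q_{2h+1}$ be a rapidly increasing sequence that depends only on $m$ and $c$, and put $M=cQ_{2h+1}$. For some $\nu\le2h$, no packing number lies in $[Q_\nu,Q_{\nu+1})$. Call a class *scarce* if its packing number is less than $Q_\nu$, and *abundant* otherwise.

Choose a maximum packing in each scarce class, and let $N_0$ be the union of all their supports. Then $|N_0|\le2h^2Q_\nu$, and no member of a scarce class avoids $N_0$. Put
$$k=2mh^2Q_\nu+2h,\qquad Q=Q_{\nu+1}-k.$$
Below, $\eta$ denotes positive quantities, not always the same, that depend only on $m,c,k,Q$ and tend to $0$ as $Q\to\infty$. Each $Q_{\nu+1}$ is chosen after $Q_\nu$, so we may take $Q$ as large as we wish in terms of $m,c,k$. Finally, $n$ is large in terms of all these constants.

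By the choice of $M$, some decisive class is abundant. Let $s$ be the least length of such a class. Let $t$ be the greatest length of an abundant tolerable class, with $t=0$ if there is none. Then:

(i) every decisive deficit avoiding $N_0$ has length at least $s$;

(ii) if $t<h$, every tolerable deficit avoiding $N_0$ has length at most $t$, since a longer one could be shrunk to length $t+1$.

Choose a family $\Sigma$ of $Q$ decisive deficits of length $s$ that avoid $N_0$ and have pairwise disjoint supports. If $t\ge1$, choose in the same way a family $\Theta$ of $Q$ tolerable deficits of length $t$. If $t=0$, all statements about $\Theta$ are to be omitted. Let $I$ be the union of the supports of the members of $\Sigma\cup\Theta$. Put
$$X^\top=\{x:x_i=m-1\text{ for all }i\in N_0\},\qquad T=X^\top\cap L_r.$$
By (A), $|T|\ge m^{-k}\ell/2$.

**Step 2: generic profiles.** Put $\kappa=m^{-h}/2$. Call $p\in X$ *generic* if each of the expressions $p-\sigma$, $p+\sigma$ and $p-\theta$ is defined for at least $\kappa Q$ choices of $\sigma\in\Sigma$ or $\theta\in\Theta$. This depends only on the coordinates in $I$. The supports within each family are disjoint, so Chebyshev's inequality shows that the proportion of non-generic points is at most $\eta$.

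Let $p$ be a generic profile in a representation of a central partition. It beats $p-\sigma$, which is in $\mathcal U$ by Lemma 1. As $p\in\mathcal A$, we get
$$r-2\le|p|\le r+s+2.\tag{4}$$
If $t\ge1$, we can choose $\sigma$ and $\theta$ with disjoint supports such that $p+\sigma-\theta$ is defined. This point beats $p$, so $|p|+s-t\ge r-2$. Hence $t\le2s+4<h$. Thus (ii) applies whenever there is a generic profile.

Let $x\in T$ and $w=x\vee p$. The deficit $\Delta(x,p)=\Delta(x,w)$ avoids $N_0$ and has length $|w|-r$.

- If $x$ beats $p$, then $|w|\le r+t$ by (ii).
- If $p$ beats $x$, then $|w|\ge r+s$ by (i). Moreover $\Delta(p,w)$ is tolerable, so (ii) gives $|w|-|p|\le t+(m-1)|N_0|$.

In both cases, (4) gives
$$|w|-|x|\le k\qquad\text{and}\qquad|w|-|p|\le k.\tag{5}$$
In particular, $w$ and $p$ differ on at most $k$ attributes. If $\varphi\in\Sigma\cup\Theta$ avoids these attributes and $w-\varphi$ is defined, then
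$$\Delta(w-\varphi,p)=\varphi,\qquad\Delta(p,w-\varphi)=\Delta(p,x).$$
Consequently, in each of the two families, $w-\varphi$ is defined for at least $\kappa Q-k\ge\kappa Q/2$ members, and:

(iii) if $x$ beats $p$, all but at most $k$ of the points $w-\theta$ beat $p$, and these points have rank at most $r$;

(iv) if $p$ beats $x$, then $p$ beats all but at most $k$ of the points $w-\sigma$, and these points have rank at least $r$.

**Step 3: stars.** Partition the product of the scales outside $N_0\cup I$ into symmetric chains (de Bruijn et al., 1951). These are chains whose ranks form an interval symmetric about the middle. For $y\in X^\top$, let $\pi(y)$ be the point of $T$, if there is one, obtained by moving $y$ along its chain while keeping the coordinates in $N_0\cup I$ fixed. It is comparable to $y$.

By (A), all but $o(\ell)$ chains meet every layer within any fixed distance of the middle. Hence, for all but $o(\ell)$ of the points $w\in X^\top$ with $r\le|w|\le r+k$, the point $\pi(w-\varphi)$ exists whenever $\varphi\in\Sigma\cup\Theta$ and $w-\varphi$ is defined. Call these $w$ *regular*.

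For regular $w$ and $\Phi\in\{\Sigma,\Theta\}$, put
$$\Gamma_\Phi(w)=\{\pi(w-\varphi):\varphi\in\Phi,\ w-\varphi\text{ is defined}\}.$$
Different members of $\Phi$ give different points. We call $\Gamma_\Phi(w)$ a *star* if it has at least $\kappa Q/2$ points, and we count stars by their indices $(w,\Phi)$. There are at most $2(k+1)\ell$ stars. Each point of $T$ lies in at most $2(k+1)Q$ of them, since $w$ is determined by that point, by $\varphi$ and by $|w|$.

A star is *biased* for $R\subseteq L_r$ if the proportion of its points lying in $R$ is outside $[1/3,2/3]$. For a uniformly random $R$, the expected number of biased stars is at most $\eta\ell$, by Chebyshev's inequality. Changing the status of one point changes this number by at most $2(k+1)Q$. By the bounded differences inequality (McDiarmid, 1989), the number exceeds $2\eta\ell$ with probability $2^{-\Omega(\ell)}$.

We discard these $2^{\ell-\Omega(\ell)}$ sets $R$. Every remaining trace has at most $\eta\ell$ biased stars, with a new $\eta$.

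**Step 4: profiles and their centres.** Consider a representation whose trace $R$ has not been discarded. Let $B_1$ be the set of points of $T$ beaten by a generic profile, and $C_1$ the set of points of $T$ that beat a generic profile. Define $B_0$ and $C_0$ in the same way from the non-generic profiles. If $t\ge1$, put $C=C_0\cup C_1$. If $t=0$, put $C=\varnothing$. In both cases
$$R\cap T=(B_0\cup B_1)\setminus C.\tag{6}$$
For $t\ge1$ this is (1). For $t=0$, a point $x\in T$ that beats a profile $q$ satisfies $x\ge q$ by (ii). No profile beats such an $x$, since it would also beat $q$.

The set $B_0$ is determined by the maximal non-generic profiles, and $C_0$ by the minimal ones. Each of these two families is an antichain in a union of at most $\eta m^{|I|}$ copies of $\{0,\dots,m-1\}^{n-|I|}$. By (A) and (B), there are at most $2^{\eta\ell}$ possibilities for $(B_0,C_0)$.

Now take an inclusion-minimal set of generic profiles that generates $B_1$, or one that generates $C_1$. Each member $p$ has a *private point* $x_p\in T$, generated by $p$ and by no other member. Call $x_p\vee p$ the *centre* of $p$. We claim that
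$$\text{at most }\tbinom{2k}{k}\text{ members have the same centre.}\tag{7}$$

For a member $p$ with centre $w$, let $Y_p=\{i:(x_p)_i<w_i\}$ and $Z_p=\{i:p_i<w_i\}$. These sets are disjoint, and have size at most $k$ by (5). Suppose that $Y_p\cap Z_q=\varnothing$ for another member $q$ with centre $w$. Then $x_p\vee q=w$, so
$$\Delta(x_p,q)=\Delta(x_p,p),\qquad\Delta(q,x_p)=\Delta(q,x_q).$$
Hence $q$ also generates $x_p$, a contradiction. Thus $Y_p\cap Z_q=\varnothing$ iff $p=q$. By the theorem of Bollobás (1965), a system of pairs of sets of size at most $k$ with this property has at most $\binom{2k}{k}$ members. This proves (7).

**Step 5: the set $C$ is small.** If $t=0$ there is nothing to prove, so assume $t\ge1$. Let $w$ be a regular centre arising from $C_1$. By (iii) and monotonicity, all but at most $k$ points of the star $\Gamma_\Theta(w)$ are in $\mathcal A$. This star is therefore biased. So there are at most $\eta\ell$ centres, including the non-regular ones.

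By (7), $C_1$ is generated by at most $\eta\ell$ profiles. By (4), these are chosen among at most $(c+5)\ell$ points. Since $\sum_{j\le\eta\ell}\binom{(c+5)\ell}{j}\le(e(c+5)/\eta)^{\eta\ell}$, the set $C$ belongs to a list of at most $2^{\eta_1\ell}$ sets. Here $\eta_1$ is one of the quantities $\eta$, and the list does not depend on $\mathcal P$.

At most $2^{(1-\eta_1)\ell}$ subsets of $L_r$ are disjoint from some listed set of size at least $2\eta_1\ell$. We discard these too. Since $R\cap C=\varnothing$, the remaining traces have $|C|\le2\eta_1\ell$.

**Step 6: the set $B_1$ has few generators.** Let $w$ be a regular centre arising from $B_1$. By (iv), Lemma 1 and (6), all but at most $k$ points of the star $\Gamma_\Sigma(w)$ lie in $R\cup C$. As $Q$ is large, either this star is biased or at least a quarter of its points lie in $C$. By double counting, the number of stars of the second kind is at most
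$$\frac{2(k+1)Q\,|C|}{\kappa Q/8}\le\eta\ell.$$
So there are at most $\eta\ell$ centres. As in Step 5, there are at most $2^{\eta\ell}$ possibilities for $B_1$.

By (6), there are at most $2^{\eta\ell}$ possibilities for $R\cap T$. Take $Q$ so large that this last $\eta$ is at most $m^{-k}/4$. The number of traces that were not discarded is then at most
$$2^{\eta\ell}\,2^{\ell-|T|}\le2^{(1-m^{-k}/4)\ell}.$$
We discarded $2^{\ell-\Omega(\ell)}$ sets. All constants depend only on $m$, $c$ and $\nu$, and $\nu$ takes finitely many values. The proposition follows. ∎

### 5.3 Proofs of the theorems

*Proof of Theorem 1.* Put $v=M(m-1)$, and let $c$ be given by Lemma 3 for this $v$. Consider a relation $S$ used in a representation of a central partition.

If $|N_V|\ge v$, the vetoes provide $M(m-1)$ decisive deficits of length $m-1$ with disjoint supports. Otherwise, for large $n$, Lemma 3 provides $M(c)$ decisive deficits of length at most $c$ with disjoint supports. In both cases, Proposition 3 shows that $S$ produces at most $2^{(1-\varepsilon')\ell}$ traces, where $\varepsilon'>0$ depends only on $m$.

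There are at most $2^{2^n}$ families $\mathcal F$, and at most $2^{2m^2n}$ choices for the relations $S_i$ and $V_i$. Since $m\ge3$ and $\ell\ge m^n/(mn)$, the number of relations $S$ is $2^{o(\ell)}$. The theorem follows with $\varepsilon=\varepsilon'/2$. ∎

*Proof of Theorem 2.* If a monotone partition is not reduced, two consecutive levels of some attribute are interchangeable. The partition is then determined by its restrictions to $m-1$ of the $m$ levels of that attribute. By (A) and (B), the number of such partitions is at most
$$nm\,D_E(m,n-1)^{m-1}=2^{(1-1/m+o(1))\ell}=o(D_E(m,n)).$$

Apply Lemma 2 to $\mathcal A_*$ and to $\mathcal U^*$. For all but $o(D_E(m,n))$ monotone partitions, $\mathcal A_*$ is flat at a middle rank $r$ and $\mathcal U^*$ is flat at a middle rank $r'\le r+1$. A reduced partition of this kind is central for $r$. It is determined by its trace and by the set $\mathcal A_*\setminus L_r$. That set has at most $\ell/n$ points, all in two layers, so there are $2^{o(\ell)}$ choices for it.

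By Theorem 1, at most $2^{(1-\varepsilon+o(1))\ell}$ of these partitions are representable in $F$. Since $D_E(m,n)\ge2^\ell$, the theorem follows. ∎

## 6 Conclusion

Our results limit the possible extensions of BMP25 in three ways.

1. The equivalence $F\equiv E$ on binary attributes is exceptional. For every fixed $m\ge3$, the representable proportion tends to $0$ as $n\to\infty$.
2. The inclusions $F^c\subseteq F\subseteq E$ are both strict.
3. Model $F$ does not contain ETRI-nB-pd. Contrary to the pseudo-conjunctive case, the idealization loses some partitions.

Theorem 2 applies to all special cases of $F$. These include the version of ETRI-nB-pd built on the ELECTRE I outranking relation, with profiles in $X$. The theorem does not cover the ELECTRE III relation, profiles outside $X$, or scales whose length grows with $n$. For ELECTRE III, outranking still depends monotonically on deficits alone, so the proof of Proposition 3 remains valid. We do not have a substitute for Lemma 3 in that setting.
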